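# Identification and estimation of stochastic damping Hamiltonian systems from positions sampled at a fixed step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle with position $X_t$ and velocity $Y_t$ follows a hypoelliptic stochastic differential equation whose force is an unknown function of both variables. Only the position is recorded, with a time step $\delta$ that does not tend to zero. For systems that are linear at infinity, we prove that the law of four consecutive positions determines the force, the noise level and the stationary density $p$ of $(X,Y)$. For short-range nonlinearities this holds in every dimension and at every step outside an explicit discrete set of resonances, where it can fail. In dimension one and below the Nyquist step, the potential and a position-dependent damping may also be unknown. For compactly supported $C^m$ nonlinearities in dimension one, with known linear part, we prove a stability inequality and build a consistent estimator that does not use $m$. The minimax mean integrated squared error (MISE) for $p$ is logarithmic: it lies between constant multiples of $(\log n)^{-4(m+1)}$ and $(\log n)^{-m/10}$.

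**Keywords:** hypoelliptic diffusion, identifiability, low-frequency data, minimax risk, partial observations.

**AMS Subject Classification:** Primary 62M05; Secondary 62G07, 60H10, 35R30.

## 1. Introduction

A stochastic damping Hamiltonian system describes a particle through its state $Z_t=(X_t,Y_t)$, which solves

$$dX_t=Y_t\,dt,\qquad dY_t=\sigma\,dW_t-\big(c(X_t,Y_t)Y_t+\nabla D(X_t)\big)dt. \tag{1}$$

Here $c$ is the damping, $D$ the potential and $W$ a Brownian motion. When $c$ is not constant, the stationary density $p$ generally has no Gibbs form, and its dependence on the velocity is itself an unknown function. In many experiments the velocity cannot be measured, so that the data are $(X_{i\delta})_{1\le i\le n}$, and the step $\delta$ is imposed by the recording device. We ask whether $p$ and the force can be recovered from such data.

The non-parametric theory of (1) relies on $\delta\to0$. Cattiaux et al. [2014a,b, 2016] estimate the stationary density, the drift and the diffusion term from first and second differences of the positions. Comte et al. [2017], the starting point of this work, select the bandwidths $(b_1,b_2)$ of a kernel estimator of $p$ from the data. Their risk bound contains a term $\delta/(b_1b_2^3)$. At a fixed step, that kernel estimator targets the density of $(X_0,(X_\delta-X_0)/\delta)$ rather than $p$. The rates of Delattre et al. [2022] and Dexheimer and Strauch [2022] concern continuous records, which reveal the velocity. For parametric models, see Ditlevsen and Sørensen [2004], Pokern et al. [2009] and Samson and Thieullen [2012].

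At a fixed step, Gobet et al. [2004] and Nickl [2024] treat elliptic, reversible and fully observed diffusions through the spectrum of the transition operator. None of these three properties holds here, and the observed sequence is in general not Markov. Gassiat et al. [2020] identify hidden Markov models with a continuous state space, but they observe every coordinate, up to additive noise. Even linear systems may be aliased, see Hansen and Sargent [1983]. We know of no earlier result that identifies a non-parametric function of the hidden velocity at a fixed step.

We give such a result for systems that are linear at infinity:

$$dX_t=Y_t\,dt,\qquad dY_t=\sigma\,dW_t-(\alpha X_t+\gamma Y_t)\,dt+g(X_t,Y_t)\,dt. \tag{2}$$

The constants $\alpha,\gamma,\sigma>0$ and the function $g$ are unknown. The nonlinearity $g$ need not be small or analytic, so any smooth system (1) agrees with an admissible one on a prescribed bounded region of phase space. Theorems 1 and 2 state that four consecutive positions determine $(\alpha,\gamma,\sigma,g)$, and hence $p$. Theorems 3 to 5 show that consistent estimation is possible and that the minimax risk is logarithmic.

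The method is to reweight the data by $e^{\lambda S}$, where $S$ is a suitable second difference of the positions and $\lambda\to\infty$. By Girsanov's theorem this weight acts as an external force, which starts from zero and quickly ejects the particle from the nonlinear region. All that remains of $g$ is its integral $G$ along a half-line of velocities, and the data determine $pe^{G}$. Two systems with the same data must therefore be Doob transforms of each other, and stationarity forces them to coincide.

Probing with a large parameter is classical in inverse problems (Sylvester and Uhlmann [1987], Enss and Weder [1995]) and is related to identification at infinity in econometrics (Chamberlain [1986]). Our quantitative results follow the pattern known for the Calderón problem (Alessandrini [1988], Mandache [2001], Abraham and Nickl [2019]) and use deconvolution kernels as in Fan [1991]. Unlike the boundary data in that problem, our probe cannot be applied to the system and has to be built from one stationary record.

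Section 2 contains the assumptions and the probabilistic tools. Identification is studied in Section 3 and estimation in Section 4. The proofs are gathered in Section 5.

## 2. Probabilistic preliminaries

### 2.1. Assumptions on equation (2)

The processes $X,Y,W$ take values in $\mathbb R^d$. We use one of two assumptions.

**(H1)** The function $g$ is $C^1$, and $|g(z)|+|\nabla g(z)|\le C(1+|z|)^{-1-\epsilon_0}$ for some $\epsilon_0>0$.

**(H2)** We have $d=1$ and $g(x,y)=f(x)-h'(x)y+r(x,y)$, where $f$, $h'$ and $r$ are $C^1$ with compact support. We normalize $h$ to vanish near $+\infty$.

Assumption (H2) covers every smooth system (1) such that $D'(x)=\alpha x$ and $c(x,y)=\gamma$ for large $|x|$, and $c(x,y)$ depends only on $x$ for large $|y|$. Examples are multi-well potentials with quadratic tails, and Van der Pol oscillators whose damping saturates. Potentials of superquadratic growth and unbounded dampings are not covered.

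Put $\omega^2=\alpha-\gamma^2/4$, where $\omega$ may be zero or imaginary, and

$$s(t)=e^{-\gamma t/2}\,\frac{\sin\omega t}{\omega},\qquad u=s'+\gamma s,\qquad \mathbf A=\begin{pmatrix}0&1\\-\alpha&-\gamma\end{pmatrix},\qquad e^{t\mathbf A}=\begin{pmatrix}u&s\\-\alpha s&s'\end{pmatrix}(t).$$

We call $\delta$ *resonant* if $s(\delta)=0$, that is, if $\omega^2>0$ and $\omega\delta\in\pi\mathbb N$.

For a bounded deterministic function $\theta$, let $Z^\theta$ solve (2) from $z=(x,y)$ with the additional acceleration $\sigma^2\theta(t)$. Set $M^\theta_t=\sigma W_t+\int_0^tg(Z^\theta_{t'})dt'$, and drop the superscript when $\theta=0$. Then

$$Z^\theta_t=e^{t\mathbf A}z+\int_0^t\binom{s(t-t')}{s'(t-t')}\big(dM^\theta_{t'}+\sigma^2\theta(t')\,dt'\big). \tag{3}$$

Under (H1), $g$ is bounded. Under (H2), $h'(X_t)Y_t\,dt=dh(X_t)$ with $h$ bounded. In both cases, for every Lipschitz function $\varphi$,

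$$\Big|\int_{t_1}^{t_2}\varphi\,g(Z^\theta)\,dt\Big|\le C\Big(|\varphi(t_1)|+|\varphi(t_2)|+\int_{t_1}^{t_2}(|\varphi|+|\varphi'|)\,dt\Big). \tag{4}$$

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $\mathbb L^2$ norms and products. On an interval $[0,T]$, Girsanov's theorem gives, for every bounded path functional $\Phi$,

$$\mathbb E_z\Big[\Phi(M)\,e^{\int\theta\cdot dM-\sigma^2\|\theta\|^2/2}\Big]=\mathbb E\Big[\Phi\Big(M^\theta+\sigma^2\!\int_0^\cdot\theta\Big)\,e^{\int\theta\cdot g(Z^\theta)dt}\Big]. \tag{5}$$

From now on, $c$ and $C$ denote positive constants that may change from line to line.

**Proposition 1.** *Under (H1) or (H2), equation (2) has a unique invariant law. Its density $p$ is bounded, is bounded away from zero on compact sets, and satisfies $\int e^{c|z|^2}p(z)dz\le C$. The semigroup satisfies $\|P_t(z,\cdot)-p\|_{TV}\le C(1+|z|)e^{-ct}$. For fixed $(\alpha,\gamma,\sigma)$, these bounds are uniform over the functions $g$ satisfying (H1) with a given bound on $\|g\|_{C^1}$.*

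Unless a starting point is indicated, the process is stationary.

### 2.2. Two linear statistics of the positions

Let $\delta$ be non-resonant. By (3),

$$V:=\frac{X_\delta-u(\delta)X_0}{s(\delta)}=Y_0+\int\ell\,dM,\qquad \ell(t)=\frac{s(\delta-t)}{s(\delta)}\mathbf 1_{[0,\delta]}(t). \tag{6}$$

By the Cayley–Hamilton theorem for $e^{\delta\mathbf A}$, the initial state cancels in the second difference

$$S_0:=X_0-e^{\gamma\delta}\big(u(\delta)+s'(\delta)\big)X_\delta+e^{\gamma\delta}X_{2\delta}=\int k_0\,dM.$$

Here $k_0(t)=-s(-t)$ on $[0,\delta]$, $k_0(t)=e^{\gamma\delta}s(2\delta-t)$ on $[\delta,2\delta]$, and $k_0=0$ elsewhere. Let $S_1$ be $S_0$ shifted by one step. For $a\in\mathbb R$, set $k(t)=k_0(t)+ak_0(t-\delta)$ and

$$S=S_0+aS_1=\int k\,dM,\qquad \psi(t)=\sigma^2\int_0^ts(t-t')k(t')\,dt'. \tag{7}$$

Thus $\psi$ is the response of the linear oscillator to the force $\sigma^2k$. As $t\downarrow0$,
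$$k(t)\sim t,\qquad \psi'(t)\sim\sigma^2t^2/2,\qquad \psi(t)\sim\sigma^2t^3/6.$$

**Lemma 1.**

*(i) For almost every $a$, the vector $(\psi,\psi')$ does not vanish on $(0,3\delta]$.*

*(ii) If $s>0$ on $(0,\delta]$ and $a=0$, then $\psi>0$ on $(0,2\delta]$.*

We fix $a$ as in (i) and take $T=3\delta$, except in the proof of Theorem 2.

### 2.3. An identity for stationary densities

A tilde marks the objects attached to a second system, and $\mathcal L$ denotes the generator.

**Lemma 2.** *Consider two systems satisfying (H1) or (H2), with the same $(\alpha,\gamma,\sigma)$. Suppose that $\tilde g-g=\sigma^2\nabla_y\varphi$, where $\varphi$, $\nabla\varphi$ and $\nabla_y^2\varphi$ are continuous and bounded. Then*

$$\int pe^{\varphi}|\tilde g-g|^2=2\sigma^2\int(pe^\varphi-\tilde p)\,\tilde{\mathcal L}\varphi. \tag{8}$$

## 3. Identification of the density $p$ at a fixed step

Let $Q$ be the law of $(X_0,X_\delta,X_{2\delta},X_{3\delta})$. Its tails determine the linear part.

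**Proposition 2.** *Let two systems satisfy (H1) or (H2), with $\delta$ non-resonant for the first. If $Q=\tilde Q$, then $(\alpha,\gamma,\sigma)=(\tilde\alpha,\tilde\gamma,\tilde\sigma)$.*

### 3.1. Short-range nonlinearities

For a unit vector $\mathbf e\in\mathbb R^d$, let
$$G_{\mathbf e}(x,y)=\sigma^{-2}\int_0^\infty\mathbf e\cdot g(x,y+w\mathbf e)\,dw.$$
The left side of the next formula involves only positions.

**Proposition 3.** *Assume (H1) and $s(\delta)\ne0$. For every $\mu\in\mathbb R^d$ and every bounded measurable $\chi$,*

$$\lim_{\lambda\to+\infty}e^{-\sigma^2\|\lambda k\mathbf e+\ell\mu\|^2/2}\,\mathbb E\big[\chi(X_0)e^{\lambda\mathbf e\cdot S+\mu\cdot V}\big]=\int\chi(x)e^{\mu\cdot y}p(z)e^{G_{\mathbf e}(z)}dz. \tag{9}$$

**Theorem 1.** *Let $d\ge1$ and $\delta>0$. Let two systems satisfy (H1), with $\delta$ non-resonant for the first. If $Q=\tilde Q$, then $(\alpha,\gamma,\sigma,g)=(\tilde\alpha,\tilde\gamma,\tilde\sigma,\tilde g)$ and $p=\tilde p$.*

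**Remark 1.** Non-resonance cannot be dropped. If $g=0$ and $\delta$ is resonant, each coordinate of $(X_{j\delta})$ is a centered Gaussian sequence with covariances $\frac{\sigma^2}{2\alpha\gamma}(\pm e^{-\gamma\delta/2})^j$. Replace $\omega$ by $\omega+2\pi/\delta$, keeping $\gamma$ and $\sigma^2/\alpha$ fixed. The law of the whole sequence is unchanged, but the velocity variance $\sigma^2/(2\gamma)$ changes.

### 3.2. Unknown potential and damping

Under (H2), $g$ does not decay in the velocity, and the integral defining $G_{\mathbf e}$ may diverge. The functions $h$, $f$ and $r$ then appear in the logarithm of a reweighted expectation at the orders $\lambda^{2/3}$, $\lambda^{1/3}$ and $1$, and can be recovered in turn.

**Theorem 2.** *Let two systems satisfy (H2). Assume that the first satisfies $\omega^2\le0$ or $0<\omega\delta<\pi$. If $Q=\tilde Q$, then $(\alpha,\gamma,\sigma,g)=(\tilde\alpha,\tilde\gamma,\tilde\sigma,\tilde g)$ and $p=\tilde p$.*

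The Nyquist condition $\omega\delta<\pi$ involves only the oscillator at infinity. The motion in the nonlinear region may be arbitrarily fast compared with $\delta$.

## 4. Estimation of the density $p$ at a fixed step

In this section $d=1$, the constants $(\alpha,\gamma,\sigma)$ are known, and $\delta$ is non-resonant. Fix $R,L>0$. For an integer $m\ge4$, let

$$\mathcal G_m=\{g\in C^m(\mathbb R^2):\ \operatorname{supp}g\subset[-R,R]^2,\ \|g\|_{C^m}\le L\},$$

where $\|g\|_{C^m}$ is the largest supremum norm of a derivative of order at most $m$. These classes decrease with $m$. We write $p_g$ and $Q_g$ to show the dependence on $g$. Constants depend only on $(\alpha,\gamma,\sigma,\delta,R,L,m)$.

### 4.1. Stability

Let $d_{BL}(Q,\tilde Q)$ be the supremum of $\int\Phi\,d(Q-\tilde Q)$ over the $1$-Lipschitz functions $\Phi$ bounded by $1$.

**Theorem 3.** *If $g,\tilde g\in\mathcal G_m$ and $d_{BL}(Q_g,Q_{\tilde g})\le\varepsilon\le1/2$, then*

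$$\|g-\tilde g\|^2+\|p_g-p_{\tilde g}\|^2\le C\big(\log(1/\varepsilon)\big)^{-m/10}.$$

### 4.2. Adaptive procedure

Let $\hat Q_n$ be the empirical law of the $n-3$ quadruples of consecutive observations. For each $j$, fix a sequence $\mathcal N_j$ that is dense in $\mathcal G_j$ for the supremum norm. Define

$$\hat m=\max\big\{4\le j\le n:\ d_{BL}(Q_{g'},\hat Q_n)<n^{-1/20}\text{ for some }g'\in\mathcal N_j\big\}.$$

Let $\hat g$ be the first such element of $\mathcal N_{\hat m}$, with $\hat g=0$ if the set is empty, and let $\hat p=p_{\hat g}$. The procedure selects the smoothest class compatible with the data.

### 4.3. Rates of convergence

**Theorem 4.** *For every $m\ge4$ and all large $n$,*

$$\sup_{g\in\mathcal G_m}\mathbb E_g\big[\|\hat p-p_g\|^2+\|\hat g-g\|^2\big]\le C(\log n)^{-m/10}.$$

No estimator attains a polynomial rate.

**Theorem 5.** *For every $m\ge4$ and all large $n$,*

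$$\inf_{\check p}\sup_{g\in\mathcal G_m}\mathbb E_g\|\check p-p_g\|^2\ge c(\log n)^{-4(m+1)},\qquad\inf_{\check g}\sup_{g\in\mathcal G_m}\mathbb E_g\|\check g-g\|^2\ge c(\log n)^{-4m},$$

*where the infima are over all estimators based on $(X_{i\delta})_{1\le i\le n}$.*

Both exponents grow linearly with $m$, but they do not match, and we do not determine the exact one. The estimator $\hat p$ is a theoretical device and is not designed for computation.

## 5. Proofs

The noise is additive, so solutions are defined path by path. So are Wiener integrals of piecewise $C^1$ functions, through integration by parts. We write $W_t^*=\sup_{[0,t]}|W|$ and $v_t=\sigma^2\int_0^t\ell^2$.

### 5.1. Proof of Proposition 1

Put $h=0$ under (H1). The change of coordinates $(x,y)\mapsto(x,y+h(x))$ preserves Lebesgue measure and moves points by a bounded amount. In the new coordinates the drift is $\mathbf Az$ plus a bounded Lipschitz function, and the derivative of its position component with respect to the noisy coordinate is the identity.

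For such systems we use Theorem 1.1 of Delarue and Menozzi [2010] (see also Theorem 1.1 of Chaudru de Raynal et al. [2022]). For each $t_0>0$, it gives a transition density with

$$C^{-1}e^{-C|z'-\Xi(z)|^2}\le p_{t_0}(z,z')\le C.$$

Here $\Xi$ is the deterministic flow at time $t_0$. The constant depends only on $t_0,\sigma,d$, and on bounds for the Lipschitz constant of the drift and for its value at $0$.

By (3) and (4), $\mathbb E_z|Z_t|\le Ce^{-ct}|z|+C$. For large $t_0$ we therefore have $\mathbb E_z|Z_{t_0}|\le|z|/2+C$, and $P_{t_0}$ satisfies a minorization condition on every ball. Harris' theorem (Hairer and Mattingly [2011], Theorems 1.2 and 1.3) gives the unique invariant law and the stated convergence, with constants depending only on these two conditions. The pointwise bounds follow from $p=pP_{t_0}$.

Finally, let $\bar Z$ be the stationary Gaussian solution of (2) with $g=0$, driven by the same two-sided Brownian motion. Applying (3) and (4) from time $-\infty$ gives

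$$|Z_t-\bar Z_t|\le C, \tag{10}$$

and the Gaussian moment follows. $\square$

### 5.2. Proof of Lemma 1

(i) Let $\Psi_0=(\psi_0,\psi_0')$ correspond to $a=0$, extended by zero to $t<0$. Then $\psi(t)=\psi_0(t)+a\psi_0(t-\delta)$. For $t\in(0,\delta]$, the first coordinate of $e^{-t\mathbf A}\Psi_0(t)$ is $-\sigma^2\int_0^ts(-t')^2dt'<0$. Hence $\Psi_0\neq0$ on $(0,\delta]$.

Let $\nu$ be an eigenvalue of $\mathbf A$, so that $\operatorname{Re}\nu<0$. Away from $0,\delta,2\delta$ we have $k_0''-\gamma k_0'+\alpha k_0=0$, and the jumps of $k_0'$ at these points are the three coefficients of $S_0$. Two integrations by parts give

$$(\nu^2-\gamma\nu+\alpha)\int k_0(t)e^{-\nu t}dt=(1-e^{-2\nu\delta})(1-e^{\gamma\delta})\ne0.$$

If $\Psi_0(2\delta)$ were zero, $\psi_0$ would have compact support, and then
$$\sigma^2\int k_0e^{-\nu t}dt=(\nu^2+\gamma\nu+\alpha)\int\psi_0e^{-\nu t}dt=0,$$
a contradiction. Therefore $\Psi_0(t)=e^{(t-2\delta)\mathbf A}\Psi_0(2\delta)\neq0$ for $t\ge2\delta$.

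Now suppose that $\psi(t)=\psi'(t)=0$ for some $t\in(\delta,3\delta]$. If $\psi_0(t-\delta)\ne0$, then $-a$ is a critical value of the $C^1$ function $\psi_0/\psi_0(\cdot-\delta)$. These values form a null set by Sard's theorem.

Otherwise, $t$ is one of the finitely many zeros of the piecewise analytic function $\psi_0(\cdot-\delta)$. We cannot have $\Psi_0(t-\delta)=0$, since this would force both $t>2\delta$ and $\Psi_0(t)=0$. So each of these zeros excludes at most one value of $a$.

(ii) If $\omega^2\le0$, then $s>0$ on $(0,\infty)$ and $k>0$ on $(0,2\delta)$, so the claim is clear. If $0<\omega\delta<\pi$, then $\psi(t)$ is a positive multiple of

$$\int_0^te^{\gamma t'}\sin\big(\omega(t-t')\big)\sin\big(\omega\min(t',2\delta-t')\big)\,dt'.$$

This is positive when $\omega t\le\pi$. When $\omega t>\pi$, the integrand is nonpositive before $t-\pi/\omega$ and nonnegative afterwards. Since $e^{\gamma t'}$ increases, it suffices to prove positivity with this factor removed. With $w=\omega(2\delta-t)\in[0,\omega\delta)$, the integral then equals

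$$\frac1{2\omega}\big[\sin w-w\cos w+2\omega\delta\sin(\omega\delta)\sin(\omega\delta-w)\big]>0.\qquad\square$$

### 5.3. Proof of Lemma 2

Since $\tilde{\mathcal L}\varphi=\mathcal L\varphi+\sigma^2|\nabla_y\varphi|^2$, the chain rule gives

$$e^\varphi\tilde{\mathcal L}\varphi=\mathcal L(e^\varphi)+\tfrac{\sigma^2}2e^\varphi|\nabla_y\varphi|^2.$$

Itô's formula and stationarity give $\int p\,\mathcal L(e^\varphi)=0$ and $\int\tilde p\,\tilde{\mathcal L}\varphi=0$. Integrating the display against $p$ yields (8). $\square$

### 5.4. Proof of Proposition 2

Work with one coordinate of $X$. By (10), for any real numbers $a_0,\dots,a_3$,
$$\lambda^{-2}\log\mathbb E\exp\Big(\lambda\sum_ja_jX_{j\delta}\Big)\longrightarrow\frac12\operatorname{Var}\Big(\sum_ja_j\bar X_{j\delta}\Big).$$
Since $\operatorname{Cov}(\bar X_0,\bar X_t)=u(t)\sigma^2/(2\alpha\gamma)$ for $t\ge0$, the law $Q$ determines $\sigma^2/(\alpha\gamma)$ and $u_j=u(j\delta)$ for $j\le3$. From $e^{2\delta\mathbf A}=(e^{\delta\mathbf A})^2$ and the Cayley–Hamilton theorem,

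$$u_1^2-u_2=\alpha s(\delta)^2,\qquad u_{j+2}=\big(2u_1-\gamma s(\delta)\big)u_{j+1}-e^{-\gamma\delta}u_j\quad(j=0,1).$$

The last two equations form a linear system for the two coefficients of the recursion. Its determinant is nonzero, by the first equation and non-resonance. We thus recover, in order, $\gamma$, $s(\delta)$, $\alpha$ and $\sigma$. $\square$

### 5.5. Proofs of Proposition 3 and Theorem 1

Let $\theta=\lambda k\mathbf e+\ell\mu$. By (5), (6) and (7), the expression under the limit in (9) equals

$$\int\chi(x)e^{\mu\cdot y}p(z)\,\mathbb E\exp\Big(\int_0^T\theta\cdot g(Z^\theta)dt\Big)dz.$$

Put $\rho=1+|z|+W_T^*$. By (3), $Z^\theta_t=\lambda(\psi(t)\mathbf e,\psi'(t)\mathbf e)+\zeta_t$, where $|\zeta_t|\le C\rho$ and $\zeta_t\to z$ as $t\to0$, uniformly in $\lambda$. Lemma 1(i) gives

$$|Z_t^\theta|\ge c\lambda t^2-C\rho,\qquad0\le t\le T. \tag{11}$$

Hence $\int\ell\mu\cdot g(Z^\theta)dt$ is bounded and tends to $0$. In the remaining term, substitute $t=w/\sqrt\lambda$:

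$$\lambda\int_0^Tk\,\mathbf e\cdot g(Z^\theta)dt=\int_0^{T\sqrt\lambda}\sqrt\lambda\,k\big(w/\sqrt\lambda\big)\,\mathbf e\cdot g\big(Z^\theta_{w/\sqrt\lambda}\big)\,dw.$$

The integrand tends to $w\,\mathbf e\cdot g(x,y+\sigma^2w^2\mathbf e/2)$, whose integral is $G_{\mathbf e}(z)$. It is dominated by $Cw(1+(cw^2-C\rho)_+)^{-1-\epsilon_0}$. So the integral converges to $G_{\mathbf e}(z)$, and

$$\lambda\int_0^T|k|\,|g(Z^\theta)|\,dt\le C\rho. \tag{12}$$

Since $\rho$ has Gaussian tails under $p(z)dz\otimes\mathbb P$, dominated convergence proves (9).

Now suppose that $Q=\tilde Q$. The linear parts agree by Proposition 2. By (9) and uniqueness of Laplace transforms, $pe^{G_{\mathbf e}}=\tilde pe^{\tilde G_{\mathbf e}}$ almost everywhere, for each $\mathbf e$. As $p>0$, the continuous function $\varphi=G_{\mathbf e}-\tilde G_{\mathbf e}$ does not depend on $\mathbf e$, and $\tilde p=pe^\varphi$.

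By (H1), $\varphi$ and $\nabla\varphi$ are bounded and continuous. Since $\mathbf e\cdot\nabla_yG_{\mathbf e}=-\mathbf e\cdot g/\sigma^2$ for every $\mathbf e$, we have $\sigma^2\nabla_y\varphi=\tilde g-g$. Lemma 2 applies, and the right side of (8) is zero. Thus $g=\tilde g$. $\square$

### 5.6. Proof of Theorem 2

The linear parts agree by Proposition 2. Take $a=0$ and $T=2\delta$. Choose $R$ so that, for both systems, $f$ and $h'$ are supported in $[-R,R]$ and $r$ in $[-R,R]^2$.

For almost every $x$, we have $\int(p+\tilde p)(x,y)e^{cy^2}dy<\infty$, and the measure
$$\int p(x,y)\,\mathbb P_{(x,y)}\big((X_\delta,X_{2\delta})\in\cdot\big)\,dy$$
is the same for both systems. Fix such an $x$. Constants may depend on $x$ and on the two systems.

We shall use Abel's uniqueness theorem: if $\varphi$ is continuous and vanishes near $+\infty$, $0<\kappa<1$, and $\int_0^\infty w^{-\kappa}\varphi(\cdot+w)dw=0$ almost everywhere, then $\varphi=0$. Indeed, a second integration against $w^{\kappa-1}$ gives $\int_x^\infty\varphi=0$ for all $x$.

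**• Step 1. Removing the noise after a short time.** Fix $\tau\in(0,\delta]$ and let $\phi$ be the density of $\mathcal N(0,v_\tau)$. For $b\in\mathbb R$ and $\theta=\lambda k+\mu\ell$, set

$$U=y+\int_0^\tau\ell\,dM^\theta,\qquad\Lambda=\int_0^\tau\theta\,g(Z^\theta)dt,\qquad\Sigma_\lambda(\mu,b)=\int p(x,y)e^{\mu y}\,\mathbb E\big[\phi(U-b)e^\Lambda\big]dy.$$

We claim that, for large $\lambda$ and $|\mu|\le\sqrt\lambda$,

$$|\Sigma_\lambda(\mu,b)-\tilde\Sigma_\lambda(\mu,b)|\le C_\tau e^{-c_\tau\lambda^2}. \tag{13}$$

For $N\ge1$, let
$$F_t(w)=\frac1{2\pi}\int_{-N}^Ne^{i\eta(w-b)+(v_t-2v_\tau)\eta^2/2}d\eta.$$
Then $F_t(w+\sigma\int_0^t\ell\,dW)$ is a martingale, $|F_t|\le e^{CN^2}$, and $|F_\tau-\phi(\cdot-b)|\le C_\tau e^{-v_\tau N^2/2}$. The quantity

$$\int p(x,y)\,\mathbb E_{(x,y)}\Big[e^{\lambda S+\mu V-\sigma^2\|\theta\|^2/2}F_T\big(V-\sigma^2\langle\theta,\ell\rangle\big)\Big]dy$$

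is the same for both systems. By (5), it equals

$$\int p(x,y)e^{\mu y}\,\mathbb E\Big[F_T\Big(y+\int_0^T\ell\,dM^\theta\Big)e^{\int_0^T\theta g(Z^\theta)dt}\Big]dy.$$

Consider the event $\{|y|+W_T^*\le c_1\lambda\}$. If $c_1=c_1(\tau)$ is small and $\lambda$ is large, then (3), (4) and Lemma 1(ii) give $X^\theta>R$ on $[\tau,T]$ on this event. There, the last bracket equals $F_T(U+\sigma\int_\tau^T\ell\,dW)e^\Lambda$.

By (4), both expressions are always bounded by $e^{CN^2+C\lambda}$. The measure $p(x,y)e^{\mu y}dy\otimes\mathbb P$ has total mass at most $Ce^{C\lambda}$, and gives mass at most $Ce^{-c_2\lambda^2}$ to the complement of the event. Choose $N=c_3\lambda$ with $c_3$ small. Up to errors $C_\tau e^{-c_\tau\lambda^2}$, we may then use the second expression everywhere, replace $F_T$ by $F_\tau$ by conditioning at time $\tau$, and replace $F_\tau$ by $\phi(\cdot-b)$. This proves (13).

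**• Step 2. Path estimates.** From here on, constants without a subscript $\tau$ do not depend on $\tau$, and $\lambda$ is large depending on $\tau$. Put

$$\varepsilon=\lambda^{-1/3},\qquad\xi_t=x+\lambda\psi(t),\qquad\rho=1+|y|+W^*_\tau.$$

Let $|\mu|\le C/\varepsilon$ and let $Z=Z^{\lambda k+\vartheta}$, where $\sup|\vartheta|\le C/\varepsilon$. We now write $\Lambda=\int_0^\tau\theta g(Z)dt$ for this path. By (3) and (4), for $t\le\tau$,

$$|Y_t-\lambda\psi'(t)|\le C(\rho+t/\varepsilon),\qquad|X_t-\xi_t|\le Ct(\rho+t/\varepsilon). \tag{14}$$

Since $\psi(t)\ge ct^3$, there is a constant $K$ such that $X_t>R$ and $\xi_t>R$ whenever $t_*:=K\max(\varepsilon,\sqrt{\rho/\lambda})\le t\le\tau$. If $\rho>1/\varepsilon$, then (4) on $[0,t_*\wedge\tau]$ gives

$$|\Lambda|\le C(|\mu|+\lambda t_*)\le C\rho/\varepsilon. \tag{15}$$

If $\rho\le1/\varepsilon$, then $t_*=K\varepsilon$, and integration by parts gives

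$$\Lambda=\mu h(x)+\int_0^{K\varepsilon}\big[\theta'h(X)+\theta f(X)+\theta r(Z)\big]dt. \tag{16}$$

In the rest of this proof, time integrals without limits are over $[0,K\varepsilon]$.

**• Step 3. Recovery of $h$.** Take $\mu=b=0$ and $\vartheta=0$. Let $H_\lambda=\lambda\int k'h(\xi)dt$. Then

$$\varepsilon^2H_\lambda\longrightarrow H:=\int_0^\infty h(x+\sigma^2w^3/6)\,dw,$$

and (14)–(16) give $|\Lambda-H_\lambda|\le C\rho/\varepsilon$ for all values of $\rho$. Restricting to $\rho\le3$ gives $\Sigma_\lambda(0,0)\ge c_\tau e^{H_\lambda-C/\varepsilon}$.

For an upper bound, (4) gives $\rho\le|U|+C(1+W_\tau^*)$. Moreover,
$$\phi(U)e^{C|U|/\varepsilon}\le C_\tau e^{C'\tau/\varepsilon^2},\qquad\mathbb Ee^{CW^*_\tau/\varepsilon}\le4e^{C'\tau/\varepsilon^2}.$$
Hence every limit point of $\varepsilon^2\log\Sigma_\lambda(0,0)$ lies in $[H,H+C\tau]$. By (13), $|H-\tilde H|\le C\tau$. Letting $\tau\to0$ gives $H=\tilde H$ for almost every $x$, and Abel's theorem with $\kappa=2/3$ gives $h=\tilde h$.

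**• Step 4. A finer expansion.** Define

$$\beta(t)=\lambda\int_t^{K\varepsilon}s(t'-t)k'(t')h'(\xi_{t'})\,dt'\quad(t\le K\varepsilon),\qquad\beta(t)=0\quad(t>K\varepsilon),\qquad\mu=-\beta(0).$$

These objects are common to both systems. They satisfy $|\beta|\le C/\varepsilon$ and $|\beta'|\le C/\varepsilon^2$, so that $|\int\beta\,dW|\le C\rho/\varepsilon$.

In $\Sigma_\lambda$, apply the Cameron–Martin shift $W\mapsto W+\sigma\int_0^\cdot\beta$. The path becomes that of Step 2 with $\vartheta=\mu\ell+\beta$, and

$$\Sigma_\lambda(\mu,b)=\int p(x,y)\,\mathbb E\Big[\phi(U'-b)\exp\Big(\mu y+\Lambda-\sigma\!\int\beta\,dW-\tfrac{\sigma^2}2\|\beta\|^2\Big)\Big]dy,$$

where $U'=y+\sigma\int_0^\tau\ell\,dW+\sigma^2\langle\ell,\beta\rangle+\int_0^\tau\ell g(Z)dt$. By (3) and an integration by parts,

$$X_t-\xi_t=s(t)y+\sigma\int_0^ts(t-t')dW_{t'}+\Gamma^0_t+\Gamma^1_t,$$

where

$$\begin{aligned}\Gamma^0_t&=(u(t)-1)x+s(t)h(x)+\int_0^t\big[\sigma^2s(t-t')\vartheta(t')-s'(t-t')h(\xi_{t'})\big]dt',\\ \Gamma^1_t&=\int_0^t\Big[s'(t-t')\big(h(\xi_{t'})-h(X_{t'})\big)+s(t-t')\big(f(X_{t'})+r(Z_{t'})\big)\Big]dt'.\end{aligned}$$

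The function $\beta$ was chosen so that the first two terms of $X-\xi$, integrated against $\lambda k'h'(\xi)$, give exactly $-\mu y+\sigma\int\beta\,dW$. Write the exponent in $\Sigma_\lambda$ as $A_\lambda+I_\lambda+\Omega_\lambda$, where

$$A_\lambda=\mu h(x)+H_\lambda+\lambda\!\int k'h'(\xi)\Gamma^0dt-\tfrac{\sigma^2}2\|\beta\|^2,\qquad I_\lambda=\lambda\!\int kf(\xi)\,dt.$$

Both are $O(\varepsilon^{-2})$ and independent of $(y,W)$, and $A_\lambda$ is common to the two systems. For $\rho\le1/\varepsilon$, (16) gives

$$\begin{aligned}\Omega_\lambda={}&\lambda\!\int k'\big[h(X)-h(\xi)-h'(\xi)(X-\xi-\Gamma^1)\big]dt+\lambda\!\int k\big[f(X)-f(\xi)\big]dt\\&+\mu\!\int\big[\ell'h(X)+\ell f(X)+\ell r(Z)\big]dt+\lambda\!\int k\,r(Z)\,dt.\end{aligned} \tag{17}$$

On $[0,K\varepsilon]$, (14) gives $|X-\xi|\le C\rho\varepsilon$ and $|\Gamma^1|\le C\rho\varepsilon^2$. It also gives $Y_t\ge c\lambda t^2-C\rho$, so that $r(Z_t)=0$ for $t\ge C\sqrt{\rho/\lambda}$. The four terms of (17) are therefore $O(\rho^2)$, $O(\rho)$, $O(1)$ and $O(\rho)$. For $\rho>1/\varepsilon$, (15) shows that every term in the definition of $\Omega_\lambda$ is $O(\rho/\varepsilon)$. In all cases,

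$$|\Omega_\lambda|\le C\rho^2. \tag{18}$$

Now fix $(y,W)$, let $\lambda\to\infty$ and put $t=\varepsilon w$ with $w\in[0,K]$. For $w>0$ we have $Y_{\varepsilon w}\to\infty$, so $r(Z_{\varepsilon w})$ is eventually zero. The Wiener integral in $X-\xi$ is $o(\varepsilon)$. The formulas above then show, in this order, that

$$\xi_{\varepsilon w},\qquad\varepsilon\beta(\varepsilon w),\qquad\Gamma^0_{\varepsilon w}/\varepsilon,\qquad(X-\xi)_{\varepsilon w}/\varepsilon,\qquad\Gamma^1_{\varepsilon w}/\varepsilon^2$$

converge boundedly, to limits that involve neither $W$ nor $r$. By Taylor's formula, the sum of the first three terms of (17) converges to a finite limit $\Omega(y)$, which involves neither $W$ nor $r$.

In the last term, substitute $t=w/\sqrt\lambda$. Then $Z_t\to(x,y+\sigma^2w^2/2)$, because $t/\varepsilon\to0$ and $h(X_t)\to h(x)$. As in Section 5.5, this term converges to
$$G(x,y)=\sigma^{-2}\int_y^\infty r(x,w)\,dw.$$
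Finally, $U'\to y+\sigma\int_0^\tau\ell\,dW+b_0$, where $b_0=h(x)+\lim\sigma^2\langle\ell,\beta\rangle$ is common to both systems.

We have $\rho^2\le C\big((U'-b)^2+1+b^2+(W_\tau^*)^2\big)$. Fix $\tau$ small, independently of $b$. By (18), $\phi(U'-b)e^{\Omega_\lambda}\le C_{\tau,b}\,e^{C(W_\tau^*)^2}$, and this bound is integrable. Dominated convergence gives

$$e^{-A_\lambda-I_\lambda}\Sigma_\lambda(\mu,b)\longrightarrow\int p(x,y)e^{G(x,y)+\Omega(y)}(\phi*\phi)(y+b_0-b)\,dy\in(0,\infty). \tag{19}$$

**• Step 5. Recovery of $f$ and $r$.** By (13) and (19), $I_\lambda-\tilde I_\lambda$ is bounded. On the other hand,
$$\varepsilon I_\lambda\longrightarrow\int_0^\infty wf(x+\sigma^2w^3/6)\,dw.$$
Abel's theorem with $\kappa=1/3$ gives $f=\tilde f$.

Consequently $I_\lambda=\tilde I_\lambda$ and $\Omega=\tilde\Omega$, and the two limits in (19) agree for all $b$. After expanding the Gaussian density $\phi*\phi$, this is an equality of finite Laplace transforms. Hence $pe^G=\tilde pe^{\tilde G}$ almost everywhere. The function $\varphi=G-\tilde G$ satisfies $\sigma^2\partial_y\varphi=\tilde r-r=\tilde g-g$, so Lemma 2 gives $g=\tilde g$. $\square$

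### 5.7. Proof of Theorem 3

**• Preliminaries.** For $g\in\mathcal G_m$, put

$$G(x,y)=\sigma^{-2}\int_y^\infty g(x,w)dw,\qquad q=pe^G,\qquad\mathcal V_g=\mathcal L_0G-\frac{g^2}{2\sigma^2},$$

where $\mathcal L_0$ is the generator for $g=0$. By Itô's formula, the Girsanov density on $[0,t]$ of the system $g$ with respect to the linear system is the path functional

$$\mathcal E_g=\exp\Big(G(Z_0)-G(Z_t)+\int_0^t\mathcal V_g(Z_{t'})dt'\Big). \tag{20}$$

Let $\Delta=\tilde g-g$ and $\mathcal D=\|\Delta\|$, which we may assume positive. The Gagliardo–Nirenberg inequality in $\mathbb R^2$ gives

$$\|\Delta\|_\infty\le C\mathcal D^{m/(m+1)},\qquad\|\Delta\|_{C^1}\le C\mathcal D^{(m-1)/(m+1)}. \tag{21}$$

Start both systems from $\tilde p$. The relative entropy of their laws on $[0,t]$ is $t\int\tilde p\Delta^2/(2\sigma^2)\le Ct\mathcal D^2$. With Proposition 1, the Hellinger distance therefore satisfies $\mathcal H(p,\tilde p)\le C(\sqrt t\,\mathcal D+e^{-ct})$. Take $t=C\log(2+1/\mathcal D)$. Since the densities are bounded and have Gaussian moments, the Cauchy–Schwarz inequality and (21) give

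$$\|p-\tilde p\|^2\le C\mathcal H(p,\tilde p)^2\le C\mathcal D^2\log(2+1/\mathcal D),\qquad\int|q-\tilde q|e^{|z|}dz\le C\mathcal D^{m/(m+1)}. \tag{22}$$

Let $F=e^{-\tilde G}\tilde{\mathcal L}(G-\tilde G)$. Lemma 2 and the lower bound on $p$ give

$$c\mathcal D^2\le\int(q-\tilde q)F. \tag{23}$$

We have $|F|\le C\|\Delta\|_{C^1}(1+|y|)$, and the derivatives of $F$ up to order $m-1$ are bounded by $C(1+|y|)$.

**• A weighted deconvolution statistic.** Let $N$ be large and $\tau=N^{-2}$. Fix a smooth even function $\chi$, supported in $[-1,1]$ and equal to $1$ near $0$. Let $K_t$ have Fourier transform $\chi(\eta/N)e^{v_t\eta^2/2}$, and let $F_t$ be the convolution of $F$ with $K_t$ in the variable $y$.

Rescaling by $N$ and bounding the $H^2$ norm of the Fourier transform gives $\int(1+|y|)|K_t|\le Ce^{v_tN^2}$. All moments of $K_0$ of positive order vanish. Hence

$$\frac{|F_0-F|}{1+|y|}\le CN^{1-m},\qquad\frac{|F_\tau|}{1+|y|}\le C\|\Delta\|_{C^1},\qquad\frac{|F_T|+|\nabla F_T|}{1+|y|}\le e^{CN^2}. \tag{24}$$

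The process $\mathcal M_t=F_t(x,y+\sigma\int_0^t\ell\,dW)$ is a martingale. Consider the following function of four positions:

$$\Theta=e^{\lambda S-\sigma^2\lambda^2\|k\|^2/2}F_T\big(X_0,V-\sigma^2\lambda\langle k,\ell\rangle\big).$$

Let $Z^\circ$ solve the *linear* equation from $z$ with the additional acceleration $\sigma^2\lambda k$. This path does not depend on $g$. By (20) on $[0,T]$ and the Cameron–Martin formula,

$$\mathbb E_g\Theta=\int p(z)\,\mathbb E\big[\mathcal M_T\,\mathcal E_g(Z^\circ)\big]dz,$$

and Itô's formula gives

$$\log\mathcal E_g(Z^\circ)=\int_0^T\Big(\lambda kg-\frac{g^2}{2\sigma^2}\Big)(Z^\circ)\,dt+\frac1\sigma\int_0^Tg(Z^\circ)\,dW.$$

Let $\rho=1+|z|+W_T^*$. The bounds (11) and (12) hold for $Z^\circ$, with the same proof. Thus every moment of $\mathcal E_g(Z^\circ)$ under $p(z)dz\otimes\mathbb P$ is bounded uniformly in $\lambda$ and $g$.

Take $\lambda=\kappa_2N^5$ and consider the event $\{\rho\le\kappa_1N\}$, where $\kappa_2$ is large compared with $\kappa_1$. Since $\lambda\tau^2=\kappa_2N$, on this event $Y^\circ_\tau>R$ and $Z^\circ$ avoids $[-R,R]^2$ during $[\tau,T]$. There, (20) on $[0,\tau]$ gives

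$$\mathcal E_g(Z^\circ)=e^{G(z)}(1+w_g),\qquad w_g:=\exp\Big(\int_0^\tau\mathcal V_g(Z^\circ)dt\Big)-1.$$

The function $\mathcal V_g$ vanishes for $y>R$ and for $|x|>R$, and $Y^\circ\ge-C\rho$ on $[0,\tau]$. So, on the whole probability space,

$$|w_g|\le C\tau\rho e^{C\tau\rho},\qquad|w_g-w_{\tilde g}|\le C\tau\rho e^{C\tau\rho}\|\Delta\|_{C^1}. \tag{25}$$

The complement of the event has probability at most $Ce^{-c\kappa_1^2N^2}$, while $|\mathcal M_T|\le C\rho e^{CN^2}$. For large $\kappa_1$, the Cauchy–Schwarz inequality and the martingale property give

$$\mathbb E_g\Theta=\int qF_0+\int q(z)\,\mathbb E[\mathcal M_\tau w_g]\,dz+O(e^{-N^2}). \tag{26}$$

The same formula holds for $\tilde g$, with the same $\Theta$ and $\mathcal M$.

**• Conclusion.** As a function of $\mathbf x\in\mathbb R^4$, $\Theta$ satisfies $|\Theta|+|\nabla\Theta|\le e^{C\lambda(1+|\mathbf x|)}$. Multiply it by a Lipschitz cutoff at radius $C'\lambda$, with $C'$ large. The Gaussian tails of $Q_g$ and $Q_{\tilde g}$ then give

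$$|\mathbb E_g\Theta-\mathbb E_{\tilde g}\Theta|\le e^{C\lambda^2}\varepsilon+Ce^{-\lambda^2}.$$

We may assume that $\varepsilon$ is small. With $N=c(\log(1/\varepsilon))^{1/10}$ and $c$ small, the last bound is at most $Ce^{-N^2}$. Subtracting the two versions of (26) and using (21)–(25), we obtain

$$\mathcal D^2\le C\Big(N^{1-m}\mathcal D^{m/(m+1)}+N^{-2}\mathcal D^{2(m-1)/(m+1)}+e^{-N^2}\Big).$$

According to which term is largest, $\mathcal D^2$ is bounded by a constant times $N^{-2(m-1)(m+1)/(m+2)}$, $N^{-(m+1)}$ or $e^{-N^2}$. Since $m\ge4$, we get $\mathcal D^2\le CN^{-(m+1)}$ in every case. By (22), $\|p-\tilde p\|^2\le CN^{-m}$. $\square$

### 5.8. Proof of Theorem 4

By Proposition 1, covariances of bounded functions of the quadruples decay geometrically. Hence $\mathbb E|\hat Q_n(B)-Q_g(B)|\le Cn^{-1/2}$ for every Borel set $B$. Partitioning $[-N,N]^4$ into $16N^8$ cubes of side $1/N$, with $N=\lceil n^{1/18}\rceil$, gives

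$$\mathbb E\,d_{BL}(\hat Q_n,Q_g)\le C(N^{-1}+N^8n^{-1/2})\le Cn^{-1/18}.$$

So $d_{BL}(\hat Q_n,Q_g)<n^{-1/20}$ with probability at least $1-Cn^{-1/180}$.

The map $g\mapsto Q_g$ is continuous on $\mathcal G_m$ for the supremum norm, by (22) and the entropy bound preceding it. On the above event and for $n\ge m$, we therefore have $\hat m\ge m$. It follows that $\hat g\in\mathcal G_m$ and $d_{BL}(Q_{\hat g},Q_g)\le2n^{-1/20}$, so Theorem 3 applies. On the complement, the loss is bounded by Proposition 1. $\square$

### 5.9. Proof of Theorem 5

**• The two hypotheses.** Let $N=\lceil C_1\log n\rceil$, $J=C_2N^2$ and $\epsilon=c_0J^{-(m+1)}$. Fix a smooth function equal to $1$ on $[-R/2,R/2]^2$ and supported in $[-3R/4,3R/4]^2$. Following the classical construction in Hörmander [1983, Chapter 1], convolve it $N$ times with the uniform law on $[-R/(4N),R/(4N)]^2$, and call the result $\chi$.

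Then $\chi=1$ on $[-R/4,R/4]^2$, $\operatorname{supp}\chi\subset[-R,R]^2$ and $\|\chi\|_{C^{m+1}}\le C$. Placing at most one derivative on each uniform factor gives $\|\chi\|_{C^{i+2}}\le C(CN)^i$ for $i\le N$. Set

$$B=\epsilon\chi\sin(Jy),\qquad g_\pm=\pm\sigma^2\partial_yB.$$

For small $c_0$, we have $g_\pm\in\mathcal G_m$ and $\|g_+-g_-\|\ge c\epsilon J$. The identities $\int p_\pm\mathcal L_\pm B=0$ give

$$\int(p_--p_+)\mathcal L_0B=\sigma^2\int(p_++p_-)(\partial_yB)^2\ge c\epsilon^2J^2.$$

Since $\|\mathcal L_0B\|\le C\epsilon J^2$, we get $\|p_+-p_-\|\ge c\epsilon$. By Le Cam's two-point method (Tsybakov [2009, Chapter 2]), it remains to show that the total variation distance between the two laws of the sample tends to zero.

**• One block of observations.** Let $\mathcal O=\{(x,y):|x|\ge R+1\}$.

**Lemma 3.** *Let $C_2$ and $n$ be large. If $z\in\mathcal O$, $|z|\le N$, $1\le j\le N$ and $|\Phi|\le1$, then*

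$$\big|(\mathbb E_z^+-\mathbb E_z^-)\big[\Phi(X_\delta,\dots,X_{j\delta},Y_{j\delta})\mathbf 1_{\mathcal O}(Z_{j\delta})\big]\big|\le Ce^{-N}.$$

*Proof of Lemma 3.* We use (20) and work under the linear system. Here $G_\pm=\mp B$, which vanishes at both ends of the path. Moreover,

$$\mathcal V_{g_\pm}=\mp\mathcal L_0B-\tfrac{\sigma^2}2(\partial_yB)^2=\sum_{q=-2}^2(\pm1)^qa_q(z)e^{\mathrm iqJy}.$$

The functions $a_q$ are supported in $[-R,R]^2$. Their derivatives of order $i\le N$ are bounded by $\bar a(CN)^i$, where $\bar a=C\epsilon J^2$. Expanding the exponentials, the difference to be estimated is

$$2\sum_{\kappa\ge1}\frac1{\kappa!}\sum_{q_1+\dots+q_\kappa\text{ odd}}\int_{[0,j\delta]^\kappa}\mathbb E_z\Big[\Phi\,\mathbf 1_{\mathcal O}(Z_{j\delta})\prod_{i=1}^\kappa a_{q_i}(Z_{t_i})e^{\mathrm iq_iJY_{t_i}}\Big]dt_1\cdots dt_\kappa.$$

For large $n$ we have $5\bar aN\delta\le1$, so the terms with $\kappa>N$ contribute at most $Ce^{-N}$. It suffices to bound each expectation with $\kappa\le N$ by $C\bar a^\kappa e^{-N}$.

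Let $w=c_1/N$, with $c_1$ small enough that $(N+1)w<\delta$. Suppose first that some $t_i$ is within $w$ of $0$ or of $j\delta$. The integrand then vanishes unless $\sup_{[0,j\delta]}|Y|\ge1/w$. As $|e^{t\mathbf A}z|\le CN$, this event has probability at most $CNe^{-cN^2}$ when $c_1$ is small.

Otherwise, split the $t_i$ into maximal groups in which consecutive gaps are at most $w$. Since $\sum q_i$ is odd, the $q_i$ of some group have a nonzero sum $\bar q$. Let $I$ be the convex hull of that group. Its open $w$-neighborhood $I^w$ lies in $(0,j\delta)$, contains no other $t_i$, and contains at most one multiple of $\delta$. Let $t_0$ be this multiple, or any point of $I$ if there is none.

Take a smooth function $\chi_I$, supported in $I^w$ and equal to $1$ near $I$, with $|\chi_I^{(i)}|\le Cw^{-i}$ for $i\le2$. Put $\eta(t)=(t-t_0)\chi_I(t)$. Then:

- $\eta$ vanishes at all sampling times and near both endpoints;
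- $\eta'(t_i)=1$ and $|\eta(t_i)|\le\delta$ in the chosen group;
- $\eta(t_i)=\eta'(t_i)=0$ outside that group;
- its Cameron–Martin norm $n_\eta=\sigma^{-1}\|\eta''+\gamma\eta'+\alpha\eta\|$ is at most $CN^{3/2}$.

Decompose the Gaussian path as $Z=Z^\perp+\zeta\,(\eta,\eta')$, where $\zeta\sim\mathcal N(0,n_\eta^{-2})$ is independent of $Z^\perp$. The factor $\Phi\mathbf 1_{\mathcal O}$ depends only on $Z^\perp$. Given $Z^\perp$, the product equals $\Pi(\zeta)e^{\mathrm i\bar qJ\zeta}$, where Leibniz's rule gives $|\Pi^{(i)}|\le\bar a^\kappa(CN^2)^i$ for $i\le N$.

The $i$-th derivative of the density of $\zeta$ has $\mathbb L^1$ norm at most $n_\eta^i\sqrt{i!}\le(CN^2)^i$. Integrating by parts $N$ times in $\zeta$ bounds the conditional expectation by $\bar a^\kappa(CN^2/J)^N$. This is at most $\bar a^\kappa e^{-N}$ when $C_2$ is large. $\square$

**• The whole sample.** Start both systems at $(R+1,0)$. Cut the record into blocks at the successive sampling times at which $Z\in\mathcal O$, and reveal the velocity at these times as well. By the strong Markov property, the law of a block given the past depends only on its initial state.

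From any state, $X_\delta$ is a Gaussian variable of fixed positive variance plus a uniformly bounded term. Hence $\mathbb P_z^\pm(Z_\delta\in\mathcal O)\ge c_2>0$, and a block is longer than $N$ with probability at most $(1-c_2)^N$. By Lemma 3, the two laws of a block started at $z\in\mathcal O$, with $|z|\le N$, are within $CNe^{-N}+(1-c_2)^N$ in total variation.

Couple the blocks successively. By (3), the probability that $|Z_{i\delta}|>N$ for some $i\le2n$ is at most $Cne^{-cN^2}$. The two laws of $(X_{i\delta})_{i\le2n}$ are therefore within

$$2n\big(CNe^{-N}+(1-c_2)^N\big)+Cne^{-cN^2}$$

in total variation, and this tends to zero when $C_1$ is large. By Proposition 1, the law of the last $n$ of these positions is within $Ce^{-cn}$ of the law of a stationary sample, under each hypothesis. This completes the proof of Theorem 5. $\square$
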